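# THE EXACT REGRET RATE OF ENTROPY-BASED EXPERIMENTAL DESIGN WITH UNIMODAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally robust Bayesian experimental design (DR-BED) ranks designs by a utility that involves the unknown outcome density, and bounds its regret by a weighted width of a confidence band. At the true density, this utility is an expected model log-likelihood plus a differential entropy. We determine how well any method can optimise it. Let designs lie in $[0,1]^k$ and outcomes in $[0,1]^m$. Let the outcome density be bounded, orthounimodal (unimodal when $m=1$), and $\gamma$-Hölder in the design, with $\gamma\le1$. At any fixed confidence level in $(1/2,1)$, the minimax regret of the design recommended after $n$ sequential experiments is, up to constant factors,

$$n^{-\gamma/(2\gamma+k)}+n^{-1/m}(\log n)^{-2+1/m}.$$

The upper bound holds for every fixed, bounded and Hölder prior-averaged log-likelihood, and does not use the mode. The lower bound holds when that function is constant, even if the mode is known. Thus outcome dimensions up to $2+k/\gamma$ cost nothing in rate. Above this threshold, optimising over the whole design space is no harder than evaluating one design. We also find the exact rate for non-adaptive designs. Both rates are polynomially faster than the worst-case width of any valid confidence band.

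## 1 INTRODUCTION

When a likelihood model may be wrong, the value of an experiment depends on a data-generating process (DGP) that must itself be learned. The DR-BED framework of Anonymous (2027), building on Chen et al. (2022), encloses the conditional density of a scalar outcome in a confidence band. The density is assumed to be bounded, unimodal with known mode, and Hölder continuous in the design. The framework selects the design with the best worst-case utility over the band. Its Proposition A.1 bounds the regret by a weighted width of the band. It gives no regret rate, and leaves higher-dimensional outcomes to future work.

A band describes the entire density at every design, although the experimenter needs only one good design. This raises the following question:

*Under the same shape and smoothness assumptions, how small can the regret be, and how does it depend on the dimension of the outcome?*

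The difficulty is the entropy term. It is not a mean that a bandit algorithm could sample, and the densities may jump or vanish. Write $\rho=k/\gamma$. Under Assumptions 1 and 2 below, and in the worst case over models, we prove the following.

- **The exact rate.** Regret $\varepsilon$ requires, and can be achieved with, a number of experiments of order
$$\varepsilon^{-2-\rho}+\varepsilon^{-m}\big(\log(1/\varepsilon)\big)^{1-2m}.$$
The bounds match without logarithmic gaps for all $k,m\ge1$ and $\gamma\in(0,1]$.
- **A threshold at $m=2+\rho$.** Up to this dimension, the rate is that of a continuum-armed bandit with scalar rewards, and sequential sampling saves exactly a logarithmic factor of the budget. Above it, sequential sampling does not improve the rate, and the whole utility surface can be learned at the cost of one value.
- **A polynomial gap to confidence bands.** A standard testing argument shows that a band of expected average width $\varepsilon$ needs at least order $\varepsilon^{-2-\rho-m}$ experiments. For one Lipschitz design variable and a scalar outcome, the optimal regret is $n^{-1/3}$, while the width is at least of order $n^{-1/4}$. With three outcomes, the regret is still $n^{-1/3}$ and the width is at least of order $n^{-1/6}$.

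**Related work** The rate $n^{-\gamma/(2\gamma+k)}$ is familiar from the optimisation of a Hölder *mean* reward (Kleinberg, 2004; Singh, 2021). Bandits with distributional targets have been studied for finitely many arms (Kock et al., 2022), including entropy targets (Tran-Thanh & Yu, 2014).

The closest result on entropy is that of Han et al. (2020). They obtain the rate $(n\log n)^{-s/(s+m)}+n^{-1/2}$ for one density with smoothness $s\le2$ in $L_p$, $2\le p<\infty$. A density with a jump has $s\le1/2$ on that scale, which gives at best $(n\log n)^{-1/(2m+1)}$. We know of no earlier minimax rate for optimising the entropy of a shape-constrained density over a continuum of designs. Appendix A.1 credits the techniques that we borrow.

## 2 SEQUENTIAL DESIGN WITH AN UNKNOWN DGP

Let $\mathcal D=[0,1]^k$ and $\mathcal Y=[0,1]^m$, with $k,m\ge1$. An experiment at $d\in\mathcal D$ returns an independent draw from an unknown density $q_d$ on $\mathcal Y$.

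**Definition 2.1: Orthounimodality.** A density $q$ is *orthounimodal* with mode $\mu$ if $q(y')\le q(y)$ whenever each coordinate of $y$ lies between the corresponding coordinates of $\mu$ and $y'$.

For $m=1$ this is the unimodality used in DR-BED. For $\mu=0$ it says that $q$ is non-increasing in each coordinate.

**Assumption 1 (The DGP).** There are known constants $B>1$, $L>0$ and $\gamma\in(0,1]$ such that every $q_d$ is orthounimodal, $q_d\le B$, and
$$\|q_d-q_{d'}\|_\infty\le L\|d-d'\|^\gamma .$$
The mode may depend on $d$.

Given a model $p(y\mid\theta,d)$ and a fixed belief about $\theta$, let $\ell(d,y)=\mathbb E_\theta\log p(y\mid\theta,d)$.

**Assumption 2 (The model).** The function $\ell$ is known, $|\ell|\le L'$, and $|\ell(d,y)-\ell(d',y)|\le L'\|d-d'\|^\gamma$.

DR-BED integrates $\ell-\log\hat q$, where $\hat q$ is the midpoint of its band. Its own notion of regret therefore depends on the band. To compare all procedures on one scale, we use the value of that criterion when the band collapses onto the true DGP:

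$$U(d)=\int\ell(d,y)q_d(y)\,dy+H(q_d),\qquad H(q)=\int\phi(q),\qquad\phi(x)=-x\log x. \tag{1}$$

Equivalently, $U(d)=-\mathbb E_\theta\,\mathrm{KL}\big(q_d\,\|\,p(\cdot\mid\theta,d)\big)$. If $q_d$ is the prior predictive density, this is minus the lautum information (Palomar & Verdú, 2008), which differs from the expected information gain.

For constant $\ell$, the problem is maximum entropy sampling (Sebastiani & Wynn, 2000) under the true DGP. An example is $p(y\mid\theta,d)=1+\frac12\cos2\pi(y_1-\theta)$ with $\theta$ uniform on $[0,1]$.

**Definition 2.2: Minimax Regret.** Fix $\alpha\in(0,1/2)$. A procedure runs at most $n$ experiments, possibly adaptively and with randomisation, and returns $\hat d$. Let $\mathfrak R_n^{\rm seq}$ be the infimum of all $\varepsilon$ for which some procedure satisfies
$$\mathbb P\Big(\sup_dU(d)-U(\hat d)>\varepsilon\Big)\le\alpha$$
for every DGP satisfying Assumption 1. Define $\mathfrak R_n^{\rm fix}$ in the same way for procedures that choose all designs before seeing any outcome.

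## 3 OPTIMAL REGRET

### 3.1 The minimax rate

Recall that $\rho=k/\gamma\ge1$, and put $s_n=n^{-1/m}(\log n)^{-2+1/m}$.

**Theorem 3.1: Exact Regret Rate.** There are positive constants $c,C,n_0$, depending only on $k,m,\gamma,L,L',B,\alpha$, such that the following hold for $n\ge n_0$.

**(a)** For every $\ell$ satisfying Assumption 2,
$$\mathfrak R_n^{\rm seq}\le C\big(n^{-1/(2+\rho)}+s_n\big),\qquad \mathfrak R_n^{\rm fix}\le C\Big(\big(\tfrac{\log n}{n}\big)^{1/(2+\rho)}+s_n\Big).$$
With probability at least $1-\alpha$, the non-adaptive procedure also estimates $U$ uniformly on $\mathcal D$ within the second bound.

**(b)** For constant $\ell$, both inequalities hold in reverse with $c$ in place of $C$. This remains true if every mode is known to be the origin.

**Corollary 3.2: The Dimension Threshold.** Let $\ell$ be constant. If $m\le2+\rho$, the sequential rate is $n^{-1/(2+\rho)}$ and the non-adaptive rate is $(\log n/n)^{1/(2+\rho)}$. If $m>2+\rho$, each of the following tasks has minimax rate $s_n$ at confidence level $1-\alpha$, with or without adaptivity:

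- estimating $U$ at one prescribed design;
- estimating $U$ uniformly on $\mathcal D$;
- recommending a design.

The proofs are in Appendices A.2 and A.3.

### 3.2 Comparison with confidence bands

The following benchmark uses the usual two-point argument for confidence intervals (Low, 1997).

**Proposition 3.3: Band Width.** Suppose that $n$ sequential experiments produce a measurable band $l\le u$. Suppose also that
$$\mathbb P\big(l(y\mid d)\le q_d(y)\le u(y\mid d)\big)\ge1-\alpha$$
for every $(y,d)$ and every DGP satisfying Assumption 1 with mode $0$. Then, at one such DGP and for large $n$,
$$\mathbb E\int_{\mathcal D}\int_{\mathcal Y}(u-l)\ \ge\ c\,n^{-1/(2+\rho+m)}.$$

A guarantee proportional to the width, with weights bounded away from zero, is therefore polynomially weaker than Theorem 3.1 in every dimension.

### 3.3 The procedure

We split the entropy into terms $D_{ij}(d)$. The term $D_{ij}$ resolves density values near $2^{-i}$ and outcome distances near $2^{-j}$. Orthounimodality makes it of size $O(2^{-i-j})$ and makes its Hölder constant in $d$ of size $O(2^{-j})$. Terms that are fine in the outcome can therefore be sampled on coarse grids of designs.

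This observation gives the right powers of $n$. To get the right logarithm, we expand the most expensive terms along a chain of increasingly fine design grids. Each step of the chain needs a lower polynomial degree than the last, and so far fewer observations per design. The saving outweighs the growth of the grids.

**Algorithm 1: Multiscale design selection at accuracy $\varepsilon$**

1. Discard a set of terms of total size $O(\varepsilon)$.
2. Estimate each *intermediate* term on its own design grid (Lemma 5).
3. Estimate the *critical* terms by the chained expansion (Lemma 6).
4. Freeze these estimates. Run median elimination over regions of $\mathcal D$, resampling only the *coarse* terms and the linear part of $U$.

## 4 CONCLUSION

For the utility (1) under Assumptions 1 and 2, Theorem 3.1 leaves only constant factors to be gained in the worst case. The exponent of the optimal budget is $\max(2+\rho,m)$, whereas narrowing a confidence band requires an exponent of at least $2+\rho+m$.

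The result concerns the final recommendation under a fixed belief about $\theta$. It does not address cumulative regret or other multivariate notions of unimodality. The procedure uses $B$, $L$ and $\gamma$, and we make no claim about its performance at small budgets.

## A APPENDIX

### A.1 Related works

**Functional estimation.** Unbiased estimation of an approximating polynomial, and the dual use of moment-matched priors, come from Lepski et al. (1999) and Cai & Low (2011). Jiao et al. (2015), Wu & Yang (2016) and Han et al. (2020) developed them for entropy. Lemma 7 follows their lower-bound scheme. Orlitsky et al. (2016) use Bessel functions to analyse estimators built from Poisson counts.

**Shape constraints.** Perturbing a monotone function along an antichain is a standard device; see Han et al. (2019). Biau & Devroye (2003) show that the $L_1$ rate for estimating a bounded block-decreasing density is $n^{-1/(m+2)}$.

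**Allocation of experiments.** Distributing samples over several resolutions follows the idea of multi-index Monte Carlo (Haji-Ali et al., 2016). Median elimination is due to Even-Dar et al. (2006). The main ingredients specific to our problem are the mixed bound of Lemma 3 and the chain of Lemma 6.

### A.2 Proof for the upper bounds

Lemmas 1–3 decompose the entropy, and Lemma 4 provides unbiased estimators. Lemmas 5 and 6 estimate all but the coarse terms without adaptivity.

Constants $c,C$ depend only on the parameters listed in Theorem 3.1. An *$a$-net* is a finite set of designs that contains, for each $d$, a point $d'$ with $\|d-d'\|^\gamma\le a$. We choose such nets with at most $C(1+a^{-\rho})$ points.

For a function $q$ on $\mathcal Y$, let $q^{[j]}$ be obtained by averaging $q$ over each dyadic cube of side $2^{-j}$. Put
$$I_j(F;d)=\int F\big(q_d^{[j]}\big).$$

**Lemma 1 (Few cubes cross a level).** *Let $q\le B$ be orthounimodal and let $G$ be absolutely continuous on $[0,B]$. For $j\ge1$,*
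$$\int\big|G(q^{[j]})-G(q^{[j-1]})\big|\le C2^{-j}\int_0^B|G'|.$$
*The same bound holds with $q$ in place of $q^{[j]}$.*

*Proof.* Fix a level $v$. Call a cube of side $2^{1-j}$ *mixed* if $q$ takes on it both a value $>v$ and a value $\le v$.

Only $O(2^{j(m-1)})$ cubes meet a coordinate hyperplane through the mode. The others split into $O(2^{j(m-1)})$ diagonal chains, each moving away from the mode in every coordinate. Every value on a cube of a chain is at least every value on a later cube. Hence each chain has at most one mixed cube, and the mixed cubes have total volume at most $C2^{-j}$.

On all other cubes, the indicators of $q>v$, $q^{[j]}>v$ and $q^{[j-1]}>v$ agree. Now integrate the identity
$$G(x)-G(x')=\int_0^BG'(v)\big(\mathbb 1_{\{x>v\}}-\mathbb 1_{\{x'>v\}}\big)\,dv.\qquad\square$$

**Lemma 2 (Splitting the integrand).** *There are entire functions $F_0,F_1,\dots$ with $\sum_iF_i=\phi$ uniformly on $[0,B]$. With $t=2^i$, they satisfy, for $x\in[0,B]$ and integers $r,\nu\ge0$,*

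$$x^{\nu/2}\big|F_i^{(r+\nu)}(x)\big|\le\frac{C\,t^{r+\nu/2-1}}{r!}, \tag{2}$$

$$\int_0^B|F_i'|\le\frac Ct,\qquad|F_i''(x)|\le\frac{Ct}{(1+tx)^2}. \tag{3}$$

*Proof.* For integers $p\ge0$, let
$$E_p(z)=\sum_{r\ge0}\frac{(-z)^r}{r!\,(r+p)!}=z^{-p/2}J_p(2\sqrt z),$$
where $J_p$ is the Bessel function. Then $E_p'=-E_{p+1}$. The classical bound $|J_p|\le1$ on the real line gives $|E_p(z)|\le z^{-p/2}$ for $z>0$. For $p\ge1$, termwise integration gives
$$E_p(z)=\frac1{(p-1)!}\int_0^1(1-s)^{p-1}E_0(sz)\,ds.$$
Differentiating $\nu$ times shows that $|E_{p+\nu}(z)|\le z^{-\nu/2}/p!$.

Let $w=2E_2$. Then $w(0)=1$, $w'(0)=-1/3$, and
$$|w^{(r+\nu)}(z)|\le\frac{z^{-\nu/2}}{r!},\qquad|w'(z)|\le\frac C{(1+z)^{3/2}},\qquad|w''(z)|\le\frac C{(1+z)^2}.$$
Define
$$F_i(x)=3\int_{t/2}^t\frac{1-w(\tau x)}{\tau^2}\,d\tau\quad(i\ge1),\qquad F_0(x)=3\int_0^1\frac{1-w(\tau x)-\tau x/3}{\tau^2}\,d\tau+c'x.$$
For $i\ge1$, differentiation under the integral gives (2) and (3). For $i=0$ it gives (2) when $r+\nu\ge3$, because then $\int_0^1\tau^{r+\nu/2-2}d\tau\le2$. The remaining bounds for $F_0$ hold because $F_0,F_0',F_0''$ are bounded on $[0,B]$.

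The series $\sum_iF_i$ converges uniformly and vanishes at $0$. For $x>0$, its second derivative is $-3\int_0^\infty w''(\tau x)\,d\tau=-1/x$. It therefore equals $\phi$ for a suitable constant $c'$. $\square$

Let $D_{ij}(d)=I_j(F_i;d)-I_{j-1}(F_i;d)$ for $i\ge0$ and $j\ge1$.

**Lemma 3 (Mixed regularity).** *We have $H(q_d)=\sum_{i,j}D_{ij}(d)$, where*
$$|D_{ij}(d)|\le C2^{-i-j},\qquad|D_{ij}(d)-D_{ij}(d')|\le C2^{-j}\|d-d'\|^\gamma .$$

*Proof.* The first bound follows from Lemma 1 and (3). Lemma 1 also gives $\sum_jD_{ij}(d)=\int F_i(q_d)-F_i(1)$. Summing over $i$ gives the identity, since $\phi(1)=0$.

Let $e=q_{d'}-q_d$, $a=\|e\|_\infty$ and $t=2^i$. It suffices to bound the difference by $C2^{-j}a$. If $a\ge1/t$, this follows from the first bound.

Suppose $a<1/t$, and let $p_s=q_d+se$ for $s\in[0,1]$. Since $p_s^{[j-1]}$ is constant on cubes of side $2^{1-j}$,
$$D_{ij}(d')-D_{ij}(d)=\int_0^1\!\!\int\Big(F_i'(p_s^{[j]})-F_i'(p_s^{[j-1]})\Big)e^{[j]}\,dy\,ds.$$
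Let $\Omega(x)=-1/(1+tx)$. By (3), $|F_i''|\le C\Omega'$. Also, $\Omega'$ changes by at most a factor $4$ between nonnegative points at distance at most $1/t$.

Fix $y$ and parametrise segments linearly by $[0,1]$. The segment from $p_s^{[j-1]}(y)$ to $p_s^{[j]}(y)$ stays within $a$ of each of the corresponding segments for $q_d$ and $q_{d'}$. Its length is at most the sum of their lengths. Hence
$$\big|F_i'(p_s^{[j]})-F_i'(p_s^{[j-1]})\big|\le C\sum_{q\in\{q_d,q_{d'}\}}\big|\Omega(q^{[j]})-\Omega(q^{[j-1]})\big|.$$
Apply Lemma 1 to each of the two densities, using $\int_0^B\Omega'\le1$ and $|e^{[j]}|\le a$. The two modes need not agree. $\square$

**Lemma 4 (Unbiased estimators).** *Let $\xi,\xi'$ be independent Poisson variables with means $\lambda x,\lambda x'$, where $x,x'\in[0,B]$.*

*(i) If $G$ is entire of exponential type, then $G(x)$ has an unbiased estimator $\hat G(\xi)$ with*
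$$\mathbb E\hat G^2=\sum_{\nu\ge0}G^{(\nu)}(x)^2\,\frac{(x/\lambda)^\nu}{\nu!}.$$

*(ii) The power $(x-x')^r$ has an unbiased estimator with $L_2$ norm at most $\big(|x-x'|+\sqrt{2Br/\lambda}\big)^r$.*

*Proof.* Let $W(z)=(1+z/\lambda)^\xi(1-z/\lambda)^{\xi'}$ and $\delta=x-x'$. Then
$$\mathbb EW(z)=e^{z\delta},\qquad\mathbb E\,W(z)W(z')=\exp\big((z+z')\delta+zz'(x+x')/\lambda\big).$$
Thus $W^{(r)}(0)$ is unbiased for $\delta^r$. Its second moment is
$$\sum_{\nu\le r}\binom r\nu^2\nu!\,\delta^{2(r-\nu)}\Big(\frac{x+x'}\lambda\Big)^\nu .$$
Using $\nu!\le r^\nu$ gives (ii).

For (i), set $x'=0$ and replace each $x^r$ in the power series of $G$ by $W^{(r)}(0)\ge0$. Comparing coefficients gives the formula for polynomials. The general case follows by dominated convergence, since the coefficients of $G$ are dominated by those of a multiple of an exponential. $\square$

A *batch of size $N$* at $d$ consists of a Poisson$(N)$ number of experiments. Its counts in the cubes of side $2^{-j}$ are independent Poisson variables. Their means are $\lambda x$, where $\lambda=N2^{-jm}$ and $x$ is the average of $q_d$ on the cube.

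By (2), each $F_i$ is of exponential type. Averaging $\hat F_i$ over the cubes therefore estimates $I_j(F_i;d)$ without bias. If $\lambda\ge t=2^i$, then by (2) the variance is at most
$$C2^{-jm}t^{-2}\big(e^{t/\lambda}-1\big)\le\frac C{tN}.$$
Taking a median over independent batches, we can estimate $I_j(F_i;d)$ within $\eta$, with failure probability $\beta$, at expected cost

$$C\big(2^{i+jm}+2^{-i}\eta^{-2}\big)\log(2/\beta). \tag{4}$$

**Classification of the terms.** Let $\Lambda=\kappa\log(1/\varepsilon)$ and $j_0=\lceil A\log_2\Lambda\rceil$. The constant $A\ge3$ is chosen in Lemma 5 and $\kappa>0$ in Lemma 6. Neither choice depends on the other. Throughout, $\varepsilon$ is sufficiently small given these constants.

Define $j_*$ by $2^{-j_*}\le\varepsilon\Lambda^2<2^{1-j_*}$, and put
$$b=b_j=|j-j_*|,\qquad T_j=\Lambda^22^{j_*-j}(1+b)^2,\qquad\mathfrak B=\varepsilon^{-2-\rho}+\varepsilon^{-m}\Lambda^{1-2m}.$$
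Keep the pair $(i,j)$ if $2^i\le T_j$. By Lemma 3, the discarded terms have total size at most

$$C\sum_j\frac{2^{-j}}{T_j}\le C\varepsilon\sum_j(1+b_j)^{-2}\le C\varepsilon. \tag{5}$$

A kept pair has $j\le j_*+j_0$, since $T_j<1$ beyond that level. There are thus $O(\Lambda^2)$ kept pairs. We call a kept pair:

- *coarse* if $i,j\le j_0$;
- *critical* if $m\ge2+\rho$ and $b_j\le j_0$;
- *intermediate* otherwise.

Since $j_0=o(j_*)$, every pair with $i,j\le j_0$ is kept and is not critical.

**Lemma 5 (Intermediate terms).** *For a suitable $A$, the sum of the intermediate terms can be estimated uniformly on $\mathcal D$ within $\varepsilon$, with probability $1-o(1)$. The procedure is non-adaptive and has expected cost at most $C\mathfrak B$.*

*Proof.* Write $t=2^i$, $h=2^{-j}$ and $\eta=\varepsilon/\Lambda^3$. Every kept pair satisfies $1\le t\le O(\Lambda^2)\,h/\varepsilon$.

Estimate $D_{ij}$ within $\eta$ at each point of an $(\eta/h)$-net, with failure probability $\varepsilon^{\rho+1}$ per point. Extend the estimate by nearest neighbours. By Lemma 3, the total error is $O(\Lambda^2\eta)\le\varepsilon$. The total failure probability is $o(1)$.

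By (4), one pair costs at most
$$\Lambda^{O(1)}\Big(\frac h\varepsilon\Big)^\rho\Big(\frac{h^{1-m}}\varepsilon+\frac1{t\varepsilon^2}\Big)=\Lambda^{O(1)}\Big[\varepsilon^{-m}\Big(\frac\varepsilon h\Big)^{m-1-\rho}+\varepsilon^{-2-\rho}\,\frac{h^\rho}t\Big],$$
where the exponent of $\Lambda$ does not depend on $A$ or $\kappa$. The pair is not coarse and $\rho\ge1$, so $h^\rho/t\le\Lambda^{-A}$.

If $m<2+\rho$, the first term in brackets is at most $\Lambda^{O(1)}\varepsilon^{-\max(m,1+\rho)}$. This is polynomially smaller than $\varepsilon^{-2-\rho}$.

If $m\ge2+\rho$, then $j<j_*-j_0$, so $\varepsilon/h\le\Lambda^{-A}$. The first term is then at most $\varepsilon^{-m}\Lambda^{-A}$.

In both cases, a sufficiently large $A$ bounds the total cost by $C\mathfrak B$. $\square$

**Lemma 6 (Critical terms).** *For a suitable $\kappa$, the conclusion of Lemma 5 also holds for the sum of the critical terms.*

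*Proof.* Here $m\ge2+\rho\ge3$. In this proof, the exponents in $\Lambda^{O(1)}$ may depend on $A$. The constants $C$ depend on neither $A$ nor $\kappa$.

Fix $j$ with $b\le j_0$ and $T=T_j\ge1$. Then $T\le\Lambda^{O(1)}$ and $2^{-j}\le\varepsilon T$. Let $F=\sum_{2^i\le T}F_i$. By (2),

$$x^{\nu/2}|F^{(r+\nu)}(x)|\le C\,T^{r+\nu/2}/r!. \tag{6}$$

We estimate $I_j(F;\cdot)-I_{j-1}(F;\cdot)$ uniformly within $C\varepsilon/\Lambda$. This suffices, since there are at most $2j_0+1$ such levels $j$.

*Step 1: The chain.* Let $c_0=5\max(L,B)$ and $S=\lceil\log_2(T\Lambda)\rceil$. Put
$$\sigma_0=\begin{cases}\Lambda/(1+b),&j\le j_*,\\ \sqrt T,&j>j_*,\end{cases}\qquad\sigma_s=2^{-s}\sigma_0,\qquad a_s=\frac{\sigma_s^2}T,\qquad R_s=\big\lceil12\sqrt{c_0}\,\sigma_s+\sqrt\Lambda\,\big\rceil.$$
Thus $a_0=2^{-b}(1+b)^{-4}$ if $j\le j_*$, and $a_0=1$ otherwise. In both cases,

$$2^{-b}\Lambda\le\sigma_0\le\frac{C\Lambda}{1+b},\qquad T\le C4^b\Lambda^2. \tag{7}$$

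Let $\mathcal N_s$ be an $a_s$-net for $0\le s\le S$. We have $a_S\le(T\Lambda)^{-2}$. By Lemma 3, moving $d$ to its nearest point in $\mathcal N_S$ changes the target by at most $C2^{-j}a_S\log_2(2T)\le C\varepsilon/\Lambda^2$. It is therefore enough to treat the $\Lambda^{O(1)}$ points $d\in\mathcal N_S$.

For such a point, let $d_s$ be its nearest point in $\mathcal N_s$, so that $d_S=d$. On a given outcome cube, let $x_s$ be the average of $q_{d_s}$. When $j>j_*$, replace $q_{d_0}$ by the zero function, so that $x_0$ and the associated counts are zero.

Put $\delta_s=x_s-x_{s-1}$. The vector $\mathbf x=(x_0,\dots,x_S)$ lies in the convex set
$$\Gamma=\big\{\mathbf x\in[0,B]^{S+1}:|\delta_s|\le c_0a_s\text{ for }1\le s\le S\big\}.$$
We approximate $F(x_S)$ by
$$P(\mathbf x)=\sum_{r_1=0}^{R_1}\cdots\sum_{r_S=0}^{R_S}F^{(r_1+\dots+r_S)}(x_0)\prod_{s=1}^S\frac{\delta_s^{r_s}}{r_s!}.$$

*Step 2: Bias.* Without truncation, this series converges absolutely to $F(x_S)$. Group the omitted indices by the largest $s$ for which $r_s>R_s$. Summing freely over $r_1,\dots,r_{s-1}$ gives $F(x_S)-P=\sum_sG_s$, where
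$$G_s=\sum_{r_s>R_s}\ \sum_{r_v\le R_v\ (v>s)}F^{(r_s+\dots+r_S)}(x_{s-1})\prod_{v\ge s}\frac{\delta_v^{r_v}}{r_v!}.$$
Regard $G_s$ as a function of $x_{s-1},\delta_s,\dots,\delta_S$. We use (6) together with
$$\Big(\sum_vr_v\Big)!\ge\prod_vr_v!,\qquad r\le2^r,\qquad1\le2^{r_s-R_s},\qquad\sum_{r\ge0}\frac{z^r}{(r!)^2}\le e^{2\sqrt z}.$$
On $\Gamma$, these bound each first partial derivative of $G_s$ by
$$C(T+a_S^{-1})\,2^{-R_s}\prod_{v\ge s}\sum_{r\ge0}\frac{(4c_0\sigma_v^2)^r}{(r!)^2}\le C(T+a_S^{-1})\,2^{-R_s}e^{8\sqrt{c_0}\sigma_s}\le\Lambda^{O(1)}2^{-\sqrt\Lambda}.$$
Hence $F(x_S)-P(\mathbf x)$ is Lipschitz on $\Gamma$ with constant $\Lambda^{O(1)}2^{-\sqrt\Lambda}$.

Let $\bar P_j$ and $\bar P_{j-1}$ be the averages of this same function $P$ over the cubes of sides $2^{-j}$ and $2^{1-j}$. Lemma 1 gives $\|q_{d_s}^{[j]}-q_{d_s}^{[j-1]}\|_1\le C2^{-j}$ for each $s$. Therefore
$$\big|I_j(F;d)-I_{j-1}(F;d)-(\bar P_j-\bar P_{j-1})\big|\le\Lambda^{O(1)}2^{-\sqrt\Lambda}\,2^{-j}\le\varepsilon/\Lambda.$$

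*Step 3: Sampling and cost.* We describe the estimator of $\bar P_j$. The estimator of $\bar P_{j-1}$ is the same, with $2^{(j-1)m}$ in place of $2^{jm}$. Put
$$\lambda_0=T/\Lambda,\qquad\lambda_s=\Lambda\,2^{-(m+1)b}\,4^{-(\rho+1)s}\quad(1\le s\le S).$$
If $j\le j_*$, take a batch of size $\lambda_02^{jm}$ at each point of $\mathcal N_0$. For each $s\ge1$, take a batch of size $\lambda_s2^{jm}$ at each point of $\mathcal N_s$, and another at each point of $\mathcal N_{s-1}$. All batches are independent.

For $j\le j_*$, we use $m-1-\rho\ge1$ to bound the expected cost by
$$C2^{jm}a_0^{-\rho}(\lambda_0+\Lambda)\le C\,2^{j_*m}\Lambda\,2^{-b}(1+b)^{4\rho+2}.$$
For $j>j_*$, the cost is at most $C2^{jm}\sum_{s\ge1}4^{\rho s}\lambda_s\le C2^{j_*m}\Lambda2^{-b}$. Summing over $j$ gives $C2^{j_*m}\Lambda\le C\varepsilon^{-m}\Lambda^{1-2m}$.

*Step 4: Variance.* On each cube, replace every factor in $P$ by its estimator from Lemma 4. The factors of a product use independent batches, so the result $\hat P$ is unbiased.

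By (6), the estimator of $F^{(r)}(x_0)$ has $L_2$ norm at most $Ce^{\Lambda/2}T^r/r!$. For $j>j_*$ this factor is known and obeys the same bound. Minkowski's inequality gives
$$\|\hat P\|_2\le Ce^{\Lambda/2}\prod_{s=1}^S\sum_{r\le R_s}\frac{z_s^r}{(r!)^2},\qquad z_s=T\Big(c_0a_s+\sqrt{2BR_s/\lambda_s}\Big).$$
The $s$-th sum is at most $e^{2R_s}\max(1,z_s/R_s^2)^{R_s}$. Since $R_s\ge\sigma_s$, (7) gives
$$\frac{z_s}{R_s^2}\le c_0+\sqrt{2B}\,T\sigma_s^{-3/2}\lambda_s^{-1/2}\le2^{C(s+b)},$$
because the powers of $\Lambda$ cancel. By (7) again, $\sum_s\sigma_s(s+b)\le C\Lambda$. Also, $\sum_{s\le S}(\sqrt\Lambda+1)(s+b)=o(\Lambda)$, since $S$ and $b$ are $O(\log\Lambda)$. It follows that
$$\log\|\hat P\|_2\le C+\Lambda/2+C\sum_sR_s(s+b)\le C_1\Lambda,$$
where $C_1$ depends on neither $A$ nor $\kappa$.

Choose $\kappa=1/(4C_1)$, so that $\mathbb E\hat P^2\le\varepsilon^{-1/2}$. The cubes are independent and $m\ge3$. The average of $\hat P$ over the cubes therefore has variance at most
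$$C2^{-jm}\varepsilon^{-1/2}\le\Lambda^{O(1)}\varepsilon^{5/2}.$$
By Chebyshev's inequality, its error exceeds $\varepsilon/\Lambda$ with probability at most $\Lambda^{O(1)}\varepsilon^{1/2}$. A union bound over the $\Lambda^{O(1)}$ pairs $(j,d)$ completes the proof. $\square$

**Proof of Theorem 3.1(a).** The linear part of $U$ and the coarse terms sum to
$$V(d)=\int\ell(d,y)q_d(y)\,dy+\sum_{i\le j_0}\big(I_{j_0}(F_i;d)-F_i(1)\big).$$
By (5) and Lemmas 5 and 6, we obtain a function $\hat W$, taking finitely many values, such that $\sup_d|U-V-\hat W|\le C\varepsilon$ with probability $1-o(1)$. Condition on $\hat W$.

*Estimating $V$ on a region.* Partition $\mathcal D$ into $K\le C\varepsilon^{-\rho}$ cubes $Q$ with $(\operatorname{diam}Q)^\gamma\le\varepsilon$. Let $r\ge1$ and $\beta\le1/2$. We claim that $V$ can be estimated uniformly on one $Q$ within $C\varepsilon/r^2$, with failure probability $\beta$, at expected cost

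$$Cr^C\varepsilon^{-2}\log(1/\beta). \tag{8}$$

By (2), $|F_i'|\le C$, so each $I_{j_0}(F_i;\cdot)$ has Hölder constant at most $C$. Let $\eta_i=\varepsilon/(r(1+i))^2$. Estimate this function within $\eta_i$ on an $\eta_i$-net of $Q$, which needs at most $C(r(1+i))^{2\rho}$ points. Divide a failure probability of $\beta2^{-i-2}$ among these points.

For $i\le j_0$, the second term in (4) dominates the first. Its factor $2^{-i}$ makes the costs sum to (8), and $\sum_i\eta_i\le C\varepsilon/r^2$. The linear part of $V$ is also Hölder. It is estimated in the same way, using sample means and Hoeffding's inequality.

*Non-adaptive procedure.* Apply (8) to every $Q$ with $r=1$ and $\beta=\alpha/(2K)$. This estimates $U$ uniformly within $C\varepsilon$, at additional cost $C\varepsilon^{-2-\rho}\log(1/\varepsilon)$. Return a maximiser of the estimate.

*Sequential procedure.* Give $Q$ the value $\sup_Q(V+\hat W)$. In round $r$, estimate the value of every surviving region by (8), using fresh data and $\beta_r=\alpha2^{-r}/12$. Keep the better half, rounded up, and stop when one region remains.

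Suppose that the best survivor is estimated accurately and that fewer than half of the estimates are inaccurate. Then either the best survivor is kept, or an accurately estimated region ranked above it is kept. In both cases, the best surviving value falls by at most $C\varepsilon/r^2$. By Markov's inequality, the supposition fails with probability at most $3\beta_r$.

The total loss is thus at most $C\varepsilon$, except with probability $\alpha/4$. The expected cost is at most $C\sum_rK2^{-r}r^C\varepsilon^{-2}\le C\varepsilon^{-2-\rho}$. Apply (8) once more on the last region, with $r=1$ and $\beta=\alpha/4$, and return a maximiser there of the estimate of $V+\hat W$.

*A fixed budget.* Abort either procedure if it would exceed $4/\alpha$ times its bound on the expected cost. The total failure probability is then at most $3\alpha/4+o(1)\le\alpha$. Finally, take $\varepsilon$ to be a large constant multiple of the claimed rate. Then $\log(1/\varepsilon)\asymp\log n$, and the budget is at most $n$. $\square$

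### A.3 Proof for the lower bounds

All densities in this section are non-increasing in each coordinate. Lemma 7 hides a difference in entropy inside a thin layer of the outcome space. We then turn this difference into regret, and treat the design term separately.

**Lemma 7 (Hidden entropy).** *Let $m\ge2$, and fix a sufficiently small $\zeta>0$. For large $n$, there are a density $g\le B$, two priors $\Pi_0,\Pi_1$ on densities $q\le B$, and a number $H_*$ with the following properties.*

1. *Almost surely, $\|q-g\|_\infty\le4\zeta$ and $H((1-\tau)q+\tau g)\le H(q)$ for all $\tau\in[0,1]$.*
2. *With probability $1-o(1)$, $H(q)\le H_*$ under $\Pi_0$ and $H(q)\ge H_*+cs_n$ under $\Pi_1$.*
3. *The two marginal laws of $n$ independent draws from $q$ are at total variation distance $o(1)$.*

*Proof.* *Matching moments.* Let $p=\lceil14\log_2n\rceil$. Suppose that a polynomial $P$ of degree at most $p$ approximates $\phi$ within $e$ on $[0,1]$. Since $\phi(x)-2\phi(x/2)=-x\log2$, the polynomial
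$$P(x)-2P(x/2)+x\log2$$
is bounded by $3e$ on $[0,1]$. Its derivative at $0$ is $\log2$. The Markov brothers' inequality bounds the derivative of a degree-$p$ polynomial on $[0,1]$ by $2p^2$ times its supremum norm. Hence $e\ge(\log2)/(6p^2)$.

By the Hahn–Banach and Riesz theorems, some signed measure of norm one annihilates these polynomials and integrates $\phi$ to at least this value. Normalising its negative and positive parts gives variables $X^{(0)},X^{(1)}\in[0,1]$ with equal moments up to order $p$ and
$$\mathbb E\phi(X^{(1)})-\mathbb E\phi(X^{(0)})\ge c/p^2.$$

*The densities.* Let $M=\lceil(n/\log n)^{1/m}\rceil$ and $h=1/M$. Index the cubes of side $h$ by $z\in\{1,\dots,M\}^m$. The *layer* consists of the cubes whose index sum equals $mM-\lceil\zeta M\rceil$. It contains $\asymp h^{1-m}$ cubes. The *bulk* consists of the cubes with smaller index sum. For small $\zeta$, its volume exceeds $\max(1/B,1/2)$. Let $g$ be the uniform density on the bulk.

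Under $\Pi_\iota$, draw independent copies $X_z$ of $X^{(\iota)}$. Let $f$ equal $1$ on the bulk, $\zeta X_z$ on the layer cube $z$, and $0$ elsewhere. Put $q=f/Z$, where $Z=\int f$. Distinct layer cubes have incomparable indices, so $q$ is non-increasing in each coordinate. Moreover, $q\le B$ and $\|q-g\|_\infty\le4\zeta$.

Since $q\le1/Z$, we have $H(q)\ge\log Z$. Gibbs' inequality now gives property 1:
$$H((1-\tau)q+\tau g)\le-\int\big((1-\tau)q+\tau g\big)\log q=(1-\tau)H(q)+\tau\log Z\le H(q).$$

*Separation.* We have $H(q)=\log Z+Z^{-1}\int\phi(f)$ and $\phi(\zeta x)=\zeta\phi(x)-\zeta x\log\zeta$. The mean of $Z$ is the same under both priors. The mean of $\int\phi(f)$ is larger under $\Pi_1$ by at least $ch/p^2$. Both variables have standard deviation $O(h^{(m+1)/2})=o(h/p^2)$. Since $h/p^2\asymp s_n$, property 2 follows.

*Indistinguishability.* Consider a Poisson process with intensity $3nf$. With probability $1-o(1)$ it has at least $n$ points, and $n$ of them chosen at random form a sample from $q$. It therefore suffices to compare the two laws of this process.

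These laws differ only through the counts in the layer cubes. The counts are independent mixtures of Poisson$(\lambda X_z)$ laws, where $\lambda=3n\zeta h^m\le3\log n$. Expand the Poisson probabilities in powers of $X_z$. The terms of degree at most $p$ cancel, so the total variation distance for one cube is at most
$$\sum_{r>p}\frac{(2\lambda)^r}{r!}\le2^{-p}e^{4\lambda}\le n^{-2}.$$
There are at most $n$ layer cubes, which proves property 3. $\square$

**Proof of Theorem 3.1(b).** It suffices to prove a lower bound for each term separately.

*The outcome term.* For $m=1$, the term $s_n$ is smaller than the design term, so let $m\ge2$. Apply Lemma 7 with $\zeta\le L/8$. Given two densities $q^-,q^+$ drawn from its priors, write $\tau$ for the first coordinate of $d$ and define
$$q_d=\begin{cases}(1-2\tau)q^-+2\tau g,&\tau\le1/2,\\(2\tau-1)q^++(2-2\tau)g,&\tau\ge1/2.\end{cases}$$
This family satisfies Assumption 1. By property 1, the entropy on each half of $\mathcal D$ is largest at its outer face.

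Draw $(q^-,q^+)$ from either $\Pi_0\otimes\Pi_1$ or $\Pi_1\otimes\Pi_0$. Any sequential procedure can be simulated from $n$ draws from each of $q^-$ and $q^+$, because $g$ is known. By property 3, the two laws of $\hat d$ are at distance $o(1)$.

By property 2, outside an event of probability $o(1)$, regret below $cs_n$ forces $\hat d$ into opposite open halves in the two cases. Achieving it with probability $1-\alpha$ would give $2(1-\alpha)\le1+o(1)$. This contradicts $\alpha<1/2$.

*The design term.* Consider $q_d(y)=1+\vartheta(d)\operatorname{sign}(1/2-y_1)$. Its entropy has derivative $-\operatorname{artanh}\vartheta\le-\vartheta$ in $\vartheta\in[0,1)$. Let $\mathbb P_0$ correspond to the constant $\vartheta_0=\min(B-1,1/2)$.

Partition $\mathcal D$ into $K=M^k$ cubes $Q$ with centres $c_Q$, where $M$ is now a large integer to be chosen. Put $a=L(2M)^{-\gamma}$, so that $K\asymp a^{-\rho}$. Let $\mathbb P_Q$ correspond to
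$$\vartheta(d)=\vartheta_0-\big(a-L\|d-c_Q\|^\gamma\big)_+ .$$
For $a\le\vartheta_0/2$ these DGPs satisfy Assumption 1. Under $\mathbb P_Q$, every design outside $Q$ has regret at least $a\vartheta_0/2$.

Each experiment falls in one cube, so the chain rule gives $\sum_Q\mathrm{KL}(\mathbb P_0\|\mathbb P_Q)\le Cna^2$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_Q\mathbb P_Q(\hat d\in Q)\le\frac1K+\sqrt{Cna^2/K}.$$
This is below $1/2$ when $a$ is a small multiple of $n^{-1/(2+\rho)}$.

For a non-adaptive procedure, the designs have the same law under all hypotheses. Hence also $\sum_Q\mathrm{KL}(\mathbb P_Q\|\mathbb P_0)\le Cna^2$. Fano's inequality bounds the same average by $(Cna^2/K+\log2)/\log K$. This is below $1/2$ when $a$ is a small multiple of $(\log n/n)^{1/(2+\rho)}$. $\square$

**Proof of Corollary 3.2.** Comparing the terms in Theorem 3.1 gives the regret rates and all the upper bounds. For the two estimation lower bounds, take $q_d\equiv q$ and apply properties 2 and 3 of Lemma 7. $\square$

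### A.4 Proof for the band width

Let $q^0_d(y)=1+\zeta\sum_{i=1}^m(1/2-y_i)$, with $\zeta>0$ small. Fix nonzero Lipschitz functions $\psi$ on $\mathbb R^m$ and $\chi$ on $\mathbb R^k$, supported in the unit cubes, with $\int\psi=0$.

Tile $\mathcal Y\times\mathcal D$ by $N\asymp a^{-m-\rho}$ equal boxes $Q$, with sides of order $a$ in $y$ and of order $a^{1/\gamma}$ in $d$. Let
$$q^Q=q^0+\zeta'a\,\psi_Q(y)\chi_Q(d),$$
where $\psi_Q,\chi_Q$ are the copies of $\psi,\chi$ rescaled to $Q$. For a small fixed $\zeta'$, each $q^Q$ satisfies Assumption 1 with mode $0$.

The chain rule gives $\sum_Q\mathrm{KL}(\mathbb P_0\|\mathbb P_Q)\le Cna^2$. Take $a$ to be a small multiple of $n^{-1/(2+\rho+m)}$. By Pinsker's inequality, at least half of the boxes satisfy $\mathrm{TV}(\mathbb P_0,\mathbb P_Q)\le(1-2\alpha)/2$.

At each point of such a box, $[l,u]$ contains the values of both $q^0$ and $q^Q$ with $\mathbb P_0$-probability at least $(1-2\alpha)/2$. Thus $\mathbb E_0(u-l)\ge c|q^Q-q^0|$ there. Integrating over these boxes gives $\mathbb E_0\iint(u-l)\ge ca$, which proves Proposition 3.3. $\square$
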